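# Minimal Document Length and Exact Contraction Rates for Tree-Directed Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tree-directed topic model, each document mixes the topics along one path of a latent rooted tree. Chakraborty, Lei and Nguyen (2024) proved identifiability as the document length $n$ diverges, and gave a posterior contraction bound that deteriorates with the depth of the tree. They asked for the minimal length and conjectured a parametric rate in the number $m$ of documents. For linearly independent topics, we show that four words identify the tree and all its parameters, and that three do not in general. We then find the exact rate for every topic, jointly in $m$ and $n$, with the tree and the Dirichlet parameters unknown. A branching root is learned at rate $(mn)^{-1/2}$. The rate of any other topic is governed by the smallest Dirichlet parameter among the paths through it. No exponent depends on the depth. We also prove the conjecture for arbitrary distinct topics when the common Dirichlet parameter is not an integer.

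## 1 Introduction

A topic model describes a corpus through a few distributions on the vocabulary, called topics, which documents combine in different proportions. Latent Dirichlet Allocation (LDA; Blei et al., 2003) lets every document use every topic. Hierarchical versions (Blei et al., 2010) arrange the topics in a tree and confine each document to one path, so that general topics are widely shared and specialized ones are not.

Chakraborty, Lei and Nguyen (2024), henceforth CLN, developed a statistical theory for finite trees. Their Theorems 1 and 2 identify the hierarchy from documents of unbounded length. Their main estimation result, Theorem 5, assumes a known tree whose paths all have $J$ nodes, and a known Dirichlet parameter $\alpha$. Given $m$ documents of $n$ words, it bounds the posterior contraction rate in the union Hausdorff metric by

$$
\Big[\log(m\vee n)\Big(\frac1m+\frac1n\Big)\Big]^{\frac{1}{2[(1\vee\alpha)J-1]}}. \tag{1}
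$$

This does not tend to zero for fixed $n$. From their simulations, CLN conjectured that the true rate is $c_n/\sqrt m$ for all $n$ above some minimal length, with $c_n$ decreasing in $n$. They left both the minimal length and $c_n$ open.

The purpose of this paper is to answer these questions. The rate that replaces (1) is

$$
\epsilon_{m,n}(\alpha)=
\begin{cases}
m^{-1/\alpha}+m^{-1/2}n^{-(2-\alpha)/4}, & \alpha<2,\\
[m\log(m\wedge n)]^{-1/2}, & \alpha=2,\\
m^{-1/2}, & \alpha>2.
\end{cases} \tag{2}
$$

Our contributions are the following.

(i) **Minimal length.** For linearly independent topics, four words identify the model, even with unequal path lengths and unknown path-specific Dirichlet parameters. In the setting of (1), three words suffice unless the tree contains one explicit configuration, for which they can fail.

(ii) **Dependent topics.** In the setting of (1), $4K^3$ words determine the latent mixing measure of any model with $K$ topics. When $\alpha$ is not an integer, this yields the conjectured rate without any condition on the relative position of the topics.

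(iii) **Exact rates.** For topics in general position, we determine the Hellinger distance between nearby document distributions up to constants that do not depend on $n$. This gives a posterior rate for each topic, matching lower bounds, and consistent selection of the tree.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat identifiability and rates, and Section 6 lists what remains open. All proofs are in the appendices.

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\Delta^{V-1}$ for the probability simplex in $\mathbb R^V$. Norms are Euclidean unless indicated. The Hellinger distance is given by $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The vocabulary size $V$ and the true parameter are fixed. Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on them, but not on $m$, $n$, or parameters ranging over a stated neighborhood.

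## 2 Preliminaries

### 2.1 Latent Dirichlet Allocation

For a single LDA, short documents are well understood. Anandkumar et al. (2012) recover linearly independent topics from three words when the total concentration is known, and Jiang (2026) also identifies the concentration when there are at least three topics. Wang (2019) obtains fixed-length rates under a known mixing law. Do et al. (2025) reduce LDA to a finite mixture and derive identifiability and contraction rates from $2K-1$ words without linear independence. Nguyen and Ho (2026) show that $2K$ words are necessary and sufficient when the concentration is unknown, and give minimax rates of order $m^{-1/2}$ with explicit dependence on topic separation. These reductions do not cover a mixture over paths, whose moment tensors resist diagonalization (CLN, Appendix B).

The bound (1) descends from the geometric analysis of Nguyen (2015). Chakraborty and Nguyen (2026) obtain parametric rates for mixtures of polytope-supported measures observed with additive noise. We know of no earlier fixed-length result for the tree-directed model. The threshold $\alpha=2$ in (2) has a classical counterpart in noiseless endpoint estimation for densities that behave like $t^{\alpha-1}$ (Ibragimov and Has'minskii, 1981; Smith, 1985).

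### 2.2 Trees and relabelings

Let $\mathcal T$ be a directed rooted tree with node set $[K]$, $K\ge2$. We fix one tree from each isomorphism class. The *paths* $\varphi_1,\dots,\varphi_I$ are the node sets of the root-to-leaf paths, and $J_i=|\varphi_i|$. The family of paths determines the tree up to isomorphism (CLN, Lemma 2.1). A *relabeling* is a permutation of the nodes that maps paths to paths.

## 3 Tree-Directed Topic Models

### 3.1 Model formulation

A parameter $\omega$ consists of a tree, topics $\theta_1,\dots,\theta_K\in\Delta^{V-1}$, path probabilities $\pi_i$ and Dirichlet parameters $\alpha_i$. A document selects path $i$ with probability $\pi_i$, draws $(\beta_k)_{k\in\varphi_i}$ from the symmetric law $\mathrm{Dir}_{J_i}(\alpha_i)$, and then draws $n$ independent words from

$$
\eta=\sum_{k\in\varphi_i}\beta_k\theta_k .
$$

Let $G_\omega=\sum_i\pi_iG_i$ be the law of $\eta$ and $P_{n,\omega}$ the law of the document. Knowing $P_{n,\omega}$ is equivalent to knowing the moments of $G_\omega$ up to order $n$. Put $h_n(\omega,\omega')=h(P_{n,\omega},P_{n,\omega'})$, which is nondecreasing in $n$.

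We consider two models. The tree is unknown in both.

- In the **full model**, the tree is arbitrary and the $\alpha_i\in[\underline\alpha,\overline\alpha]\subset(0,\infty)$ are unknown.
- In the **balanced model**, $J_i=J$ and $\alpha_i=\alpha$ for all $i$, with $J$ and $\alpha$ known. This contains the setting of (1).

The true parameter $\omega_0$ always has tree $\mathcal T_0$, $K$ distinct topics and positive path probabilities. It is *interior* if its topics have positive entries and, in the full model, its Dirichlet parameters $\alpha_i^0$ lie in $(\underline\alpha,\overline\alpha)$. Let $\Omega_K$ be the compact set of all parameters of the model with at most $K$ nodes, allowing repeated topics and zero path probabilities.

### 3.2 Model's geometry

Let $\mathcal S_i$ and $\mathcal A_i$ be the convex and affine hulls of the topics on path $i$. The union Hausdorff metric $d_{\mathcal{UH}}(\omega,\omega')$ is the Hausdorff distance between $\bigcup_i\mathcal S_i$ and $\bigcup_i\mathcal S_i'$. We use two conditions.

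**(L)** The $K$ topics are linearly independent.

**(G)** The topics on each path are affinely independent, and $\theta_k\notin\mathcal A_i$ whenever $k\notin\varphi_i$.

Condition (L) implies (G). Condition (G) holds for almost all topics once $V>\max_iJ_i$, however large $K$ is.

A node $k$ is *pinned* if $\bigcap_{i:k\in\varphi_i}\mathcal A_i=\{\theta_k\}$. Under (L), this happens exactly when $k$ is the root and has at least two children.

## 4 Identifiability

Rates require both a global and a first-order form of identifiability.

**Definition 4.1.** The parameter $\omega_0$ is *strongly identifiable from $n$ words* if

1. every $\omega\in\Omega_K$ with $P_{n,\omega}=P_{n,\omega_0}$ is a relabeling of $\omega_0$, and
2. on the tree $\mathcal T_0$, the differential of $\omega\mapsto P_{n,\omega}$ at $\omega_0$ is injective.

### 4.1 Linearly independent topics

**Theorem 1.** *In the full model, and hence in the balanced model, every $\omega_0$ satisfying (L) is strongly identifiable from four words.*

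*Proof sketch:* Fourth moments reveal which quadratic forms vanish on the support of $G_{\omega_0}$, and these cut out the spans of the paths. A linear form vanishing on all spans but one then isolates a single Dirichlet component. See Appendix A.2.

Whether three words suffice depends on the tree and its weights. In the balanced model, call two paths *twins* if they have equal probabilities, share their first $J-2$ nodes, and the last two nodes of each lie on no other path.

**Theorem 2.** *Consider the balanced model.*

*(a) If $\omega_0$ satisfies (L) and has no twins, it is strongly identifiable from three words.*

*(b) If a tree and its path probabilities have twins and $V\ge K$, three words fail to identify the parameter on a nonempty open set of topics satisfying (L).*

*(c) If $K\ge3$, two words identify no interior parameter satisfying (L).*

*Proof sketch:* After a gamma rescaling, the root splits off from the cumulants, and the subtrees below it split the raw moments into blocks. Alternating these two steps dismantles the tree. The only ambiguity comes from two-node branches, which have the same first three moments as a pair of atoms. See Appendix A.3.

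**Remark 1.** Under (L), the minimal length that works for all trees is therefore exactly four. Twins occur in simple examples: Experiment 1 of CLN has two equally likely three-node paths sharing only the root.

### 4.2 Arbitrary topics

**Theorem 3.** *Consider the balanced model and let $n\ge4K^3$.*

*(a) For all $\omega,\omega'\in\Omega_K$, $P_{n,\omega}=P_{n,\omega'}$ implies $G_\omega=G_{\omega'}$.*

*(b) If $\alpha$ is not an integer, or if $\omega_0$ satisfies (G), then $\omega_0$ is strongly identifiable from $n$ words.*

The proof is in Appendix A.4.

**Remark 2.**

1. For noninteger $\alpha$, polytopes may overlap or share an affine hull, and topics need not be extreme points. Integers must be treated separately, as CLN give counterexamples with $\alpha=1$.
2. Without (L), the length must grow with $K$. Take $V=3$ and $J=2$, and place an odd number $I=K-1$ of equally likely leaves on a regular polygon centered at the root. Then (G) holds, but rotating the polygon changes no moment of order below $I$.

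## 5 Posterior Contraction Rates

### 5.1 A two-sided inverse bound

For $\omega,\omega'$ on the same tree, define

$$
\varpi=\|\pi-\pi'\|+\|\alpha-\alpha'\|,\qquad
\delta_i=\max_{k\in\varphi_i}\|\theta_k-\theta_k'\|,\qquad
\nu(\omega,\omega')=\max_i\max_{k\in\varphi_i}\operatorname{dist}(\theta'_k,\mathcal A_i).
$$

Thus $\nu$ measures the motion of the affine hulls. Put also

$$
\Lambda_\alpha(\tau)=\int_0^1\frac{t^{\alpha-1}}{(\tau+t)^2}\,dt,\qquad
\psi_{n,\alpha}(\delta)=\delta\,\Lambda_\alpha(\delta+n^{-1/2})^{1/2}.
$$

**Theorem 4.** *In either model, let $\omega_0$ be interior, satisfy (G), and be strongly identifiable from $n_0$ words. There is a neighborhood $\mathcal N$ of $\omega_0$ such that, for all $n\ge n_0$ and $\omega,\omega'\in\mathcal N$,*

$$
h_n(\omega,\omega')\asymp\min\Big\{1,\ \varpi+\sqrt n\,\nu(\omega,\omega')+\sum_i\psi_{n,\alpha_i}(\delta_i)\Big\}.
$$

*Proof sketch:* A polynomial vanishing on all the affine hulls detects $\nu$. A statistic concentrated near one facet detects motion within a hull. Facets shared by several polytopes cannot be isolated in this way, but they can move only if the hulls move. See Appendix B.1.

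### 5.2 Latent structure estimation

Let $m\to\infty$, and let $n=n_m$ satisfy $\log n=o(m)$, as in CLN. The length may stay fixed. We assume the following of the prior $\Pi$.

**(P1)** Given $\mathcal T_0$, the prior has a fixed Lebesgue density, which is bounded near each relabeling of $\omega_0$ and bounded away from zero near $\omega_0$.

**(P2)** Either $\Pi(\mathcal T_0)=1$, or $\Pi(\mathcal T)\propto e^{-b_m|\mathcal T|}$ over all trees of the model. Here $|\mathcal T|$ is the number of nodes, $b_m/\log(mn)\to\infty$ and $b_m/m\to0$.

Dirichlet priors on the topics and on $\pi$, with uniform priors on any unknown $\alpha_i$, satisfy (P1). One may take $b_m=\sqrt{m\log(mn)}$. For each node, let

$$
\epsilon^{(k)}_{m,n}=
\begin{cases}
(mn)^{-1/2}, & k\text{ is pinned at }\omega_0,\\
\epsilon_{m,n}\big(\min_{i:k\in\varphi_i}\alpha_i^0\big), & \text{otherwise.}
\end{cases}
$$

**Theorem 5 (main theorem).** *In either model, let $\omega_0$ be interior and strongly identifiable from $n_0\ge3$ words, as provided by Theorems 1–3. Assume (P1), (P2) and $n\ge n_0$, and let $M_m\to\infty$. Let $\mathcal N_0$ consist of the parameters in a sufficiently small neighborhood of $\omega_0$ that have Dirichlet parameters $\alpha^0$.*

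*(a) Suppose (G) holds. Uniformly over data-generating parameters $\omega_*\in\mathcal N_0$, the expected posterior probability of the following event tends to one: the tree is $\mathcal T_0$ and, after relabeling,*

$$
\|\theta_k-\theta_k^*\|\le M_m\epsilon^{(k)}_{m,n}\ \text{ for all }k,\qquad
d_{\mathcal{UH}}(\omega,\omega_*)\le M_m\,\epsilon_{m,n}(\max_i\alpha_i^0),
$$

$$
\nu(\omega_*,\omega)\le M_m(mn)^{-1/2},\qquad
\|\pi-\pi^*\|+\|\alpha-\alpha^0\|\le M_mm^{-1/2}.
$$

*(b) Suppose (G) holds. There is $c>0$ such that, for each node $k$,*

$$
\inf_{\hat\theta_k}\sup_{\omega_*\in\mathcal N_0}P_{n,\omega_*}^{\otimes m}\big(\|\hat\theta_k-\theta_k^*\|\ge c\,\epsilon^{(k)}_{m,n}\big)\ge\tfrac14,
$$

*where the infimum is over all estimators. The same holds for the loss $d_{\mathcal{UH}}$ with the rate $\epsilon_{m,n}(\max_i\alpha_i^0)$.*

*(c) Without (G), the conclusion of (a) holds for the event that the tree is $\mathcal T_0$ and, after relabeling, $\|\omega-\omega_*\|\le M_m\sqrt{(\log n)/m}$.*

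*Proof sketch:* By Theorem 4, small Hellinger balls are comparable to convex bodies whose doubling constants do not depend on $n$. The posterior therefore contracts at rate $m^{-1/2}$ in $h_n$, and Theorem 4 converts this into the stated rates. See Appendix B.2.

**Remark 3.**

1. In the setting of (1) and under (G), the exact rate is (2). For $m\gtrsim n^{\alpha/2}$ it has the conjectured form $c_n/\sqrt m$, with $c_n\asymp n^{-(2-\alpha)/4}$, $(\log n)^{-1/2}$ or $1$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$.
2. For $J=3$, $\alpha=0.8$ and $m=n$, the bound (1) is $(\log m/m)^{1/4}$. The exact rate is $m^{-4/5}$, and a pinned root is learned at rate $m^{-1}$.
3. For noninteger $\alpha$, part (c) and Theorem 3 give the rate $m^{-1/2}$ at every fixed $n\ge4K^3$ and every interior parameter of the balanced model.

## 6 Conclusion

A hierarchy of linearly independent topics can be learned from four-word documents, and its depth does not affect the exponent of the rate. Sharing helps: a topic inherits the best rate among the paths through it, and a pinned topic is learned at the parametric rate in the total number of words.

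Three questions remain open. Without (L), the worst-case length in the balanced model is located only between orders $K$ and $K^3$. Without (G), the dependence on $n$ in Theorem 5(c) is not claimed to be sharp. When $\alpha$ is an integer and (G) fails, the hierarchy may be unidentifiable, and we do not improve (1) in general.

## Appendix A. Proofs in Section 4

To verify the first-order condition in Definition 4.1, we move along a line $\omega_0+t\dot\omega$. A quantity is *stationary* if its derivative at $t=0$ vanishes. We assume that the moments are stationary and show that $\dot\omega=0$.

### A.1 A reduction under (L)

Write $\eta=\Theta^\top\beta$, where the rows of $\Theta$ are the topics and $\beta$ is extended by zeros off the chosen path. Then $\mathbb E[\eta\eta^\top]=\Theta^\top M\Theta$ with $M=\mathbb E[\beta\beta^\top]$. The range of $\mathbb E[\eta\eta^\top]$ is the span of the topics lying on paths of positive probability. Under (L), this is a $K$-dimensional space $W$, and $M$ is positive definite.

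Consequently, any $\omega\in\Omega_K$ with the same second moments has $K$ linearly independent topics spanning $W$. Its path probabilities are positive, since each leaf lies on only one path.

If the second moments are stationary and $\Theta x=0$, differentiation gives $\Theta^\top M\dot\Theta x=0$, so $\dot\Theta x=0$. Hence the topics stay in $W$ along the line.

Let $U$ be the space of linear forms on $W$, and $(\lambda_k)$ the basis dual to the topics.

### A.2 Proof of Theorem 1

The identification in the next lemma is known (Anandkumar et al., 2012; Jiang, 2026). We include a proof because we also need smoothness.

**Lemma A.1.** *Let $\eta=\sum_{k=1}^J\beta_kz_k$, where the $z_k$ form an affine basis of a given affine space and $\beta\sim\mathrm{Dir}(a_1,\dots,a_J)$. If $J\ge3$, the pairs $(z_k,a_k)$ are recovered, up to order, by locally smooth functions of the first three moments. If $J=2$ and $a_1=a_2$, the same holds with four moments.*

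*Proof.* For $J=2$, use the mean, the variance and the kurtosis $3(2a_1+1)/(2a_1+3)$.

For $J\ge3$, put $a=\sum a_k$ and let $\xi=z_k$ with probability $a_k/a$. The variables $\eta$ and $\xi$ have the same mean. The second and third central moments of $\eta$ are those of $\xi$ multiplied by $1/(a+1)$ and $2/[(a+1)(a+2)]$ respectively.

Take affine functions $f_1,\dots,f_{J-1}$ that are centered and orthonormal under $\eta$, and let $t_{uvw}=\mathbb E[(f_uf_vf_w)(\eta)]$. The constant $1$ and the functions $e_u=f_u(\xi)/\sqrt{a+1}$ form an orthonormal basis of $L^2(\xi)$, and $\mathbb E[e_ue_ve_w]=t_{uvw}(a+2)/(2\sqrt{a+1})$. Applying Parseval's identity to both sides of $\mathbb E[e_1^2\cdot e_2^2]=\mathbb E[(e_1e_2)^2]$ gives

$$
\sum_w\big(t_{12w}^2-t_{11w}t_{22w}\big)=\frac{4(a+1)}{(a+2)^2}.
$$

The right side has negative derivative for $a>0$. So $a$, and with it the multiplication table of $L^2(\xi)$, is recovered smoothly. Multiplication by an affine function that separates the $z_k$ has simple eigenvalues. Its eigenvectors, scaled to sum to the constant $1$, are the barycentric coordinates. These give the $z_k$, and their means give $a_k/a$. ∎

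**Step 1: the spans of the paths.** We use vanishing polynomials, as in Vidal et al. (2005). Let $W_i$ be the span of the topics on path $i$. Let $\omega'\in\Omega_K$ have the same first four moments as $\omega_0$.

If nodes $u,v$ lie on no common path, then $\mathbb E[\lambda_u^2\lambda_v^2]=0$. Thus $\lambda_u\lambda_v$ vanishes on the support of $G_{\omega'}$. A set of nodes, any two of which lie on a common path, is contained in a path. Hence this support lies in $\bigcup_iW_i$.

A convex set covered by finitely many subspaces lies in one of them, so each $W_j'$ is contained in some $W_i$. The converse holds by symmetry. Neither family has nested members, so $\{W_j'\}=\{W_i\}$.

Now suppose that the first four moments are stationary. For $u,v$ as above, $\mathbb E[\lambda_u\lambda_vq]=0$ along the line for every fixed quadratic $q$. Differentiating and choosing $q=\dot\lambda_u\lambda_v+\lambda_u\dot\lambda_v$ shows that this $q$ vanishes on every $W_i$. Take $u\notin\varphi_i$ and let $v$ be the leaf of $\varphi_i$. Then $\dot\lambda_u=0$ on $W_i$, so $\lambda_u(\dot\theta_k)=-\dot\lambda_u(\theta_k)=0$ for $k\in\varphi_i$. Thus every $W_i$ is constant along the line.

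It remains to recover each component smoothly from the moments when the $W_i$ are given.

**Step 2: a private coordinate.** Fix $i$ and let $D$ be the set of nodes that lie only on $\varphi_i$. The space $U_i$ of forms vanishing on all $W_j$, $j\ne i$, is spanned by $\{\lambda_k:k\in D\}$. Put $s=\sum_{k\in D}\lambda_k$. On path $i$, the vector $(\lambda_k/s)_{k\in D}$ is symmetric Dirichlet and independent of $s$. Therefore the unique $\tilde s\in U_i$ with

$$
\mathbb E[\tilde sf]=\mathbb E[f]\quad\text{for all }f\in U_i
$$

equals $cs$ for some $c>0$. By the same independence, for $f_1,\dots,f_4\in U_i$,

$$
\frac{\mathbb E[f_1f_2f_3f_4]}{\mathbb E[\tilde s^4]}=\mathbb E\Big[\prod_{r=1}^4\frac{f_r}{\tilde s}\,\Big|\,\text{path }i\Big].
$$

These are the first four moments of a symmetric Dirichlet law on a simplex in the hyperplane $\{\tilde s=1\}$ of the dual of $U_i$. Its barycentric coordinates are $c\lambda_k$, $k\in D$. Lemma A.1 recovers them, and there is nothing to do if $|D|=1$. Choose one, $\tilde\lambda=c\lambda_\ell$.

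**Step 3: the component.** The ratios $\mathbb E[\tilde\lambda q]/\mathbb E[\tilde\lambda]$, for $\deg q\le3$, are the moments of a Dirichlet combination of the topics on path $i$. Its parameter is $\alpha_i+1$ at $\ell$ and $\alpha_i$ elsewhere. If $J_i\ge3$, Lemma A.1 gives these topics and $\alpha_i$, and then $c=\tilde\lambda(\theta_\ell)$.

If $J_i=2$, then for $r=1,2,3$,

$$
\rho_r:=\frac{\mathbb E\tilde\lambda^{r+1}}{\mathbb E\tilde\lambda^r}=c\,\frac{\alpha_i+r}{2\alpha_i+r},
\qquad\text{so}\qquad
\frac{\rho_2-\rho_1}{\rho_3-\rho_2}=\frac{2\alpha_i+3}{2\alpha_i+1}.
$$

This gives $\alpha_i$ and $c$. The two topics are the points of $W_i$ with coordinate sum one at which $\lambda_\ell$ equals $0$ and $1$.

In both cases $\pi_i=J_i\mathbb E\lambda_\ell$. Every operation in Steps 2 and 3 is locally smooth, so both conditions of Definition 4.1 hold. ∎

### A.3 Proof of Theorem 2

For the induction we allow *forests* whose paths all have $J\ge1$ nodes, with linearly independent topics and positive path probabilities. Twins are defined as before, and Section A.1 still applies. A *pair* is a tree with two nodes.

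Replace $\eta$ by $Z=\sum_{k\in\varphi}\gamma_k\theta_k$, where $\varphi$ is the random path and the $\gamma_k$ are independent $\mathrm{Gamma}(\alpha,1)$ variables. For LDA, this passage to independent components underlies Podosinnikova et al. (2015). Identify $f\in U$ with the variable $f(Z)$.

Let $S\in U$ be the coordinate sum and $a=J\alpha$. Then $S\sim\mathrm{Gamma}(a,1)$ is independent of $Z/S\sim G_\omega$. So the moments of $Z$ and $\eta$ determine each other order by order, and

$$
\mathbb E[Sf]=(a+1)\mathbb Ef,\qquad \mathbb E[Sff']=(a+2)\mathbb E[ff']. \tag{3}
$$

Give $U$ the inner product $\langle f,f'\rangle=\mathbb E[ff']$. Define symmetric operators $T_f$ by $\langle T_ff',f''\rangle=\mathbb E[ff'f'']$. Then $T_ff'=T_{f'}f$ and $T_S=(a+2)\mathrm{Id}$.

**Blocks.** A subspace is *invariant* if all $T_f$ preserve it. Its orthogonal projection $P$ then commutes with all $T_f$, so

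$$
T_{PS}f=T_fPS=PT_Sf=(a+2)Pf. \tag{4}
$$

In particular, any two such projections commute. The minimal nonzero invariant subspaces, which we call *blocks*, are therefore mutually orthogonal. They decompose $U$ in a way determined by the first three moments.

**Factors.** Let $\kappa_2,\kappa_3$ denote joint cumulants. Call $\theta\in W$ with $S(\theta)=1$ a *factor* if some $\gamma\in U$ satisfies, for all $f,f'\in U$,

$$
\gamma(\theta)=1,\qquad \kappa_2(\gamma,f)=\alpha f(\theta),\qquad \kappa_3(\gamma,f,f')=2\alpha f(\theta)f'(\theta). \tag{5}
$$

A topic $\theta_k$ lying on every path is a factor, with $\gamma=\lambda_k$.

**Lemma A.2.** *A forest that has both a factor and a proper nonzero invariant subspace is a pair.*

*Proof.* By (3) and (5), $\mathbb E\gamma=\kappa_2(\gamma,S)=\alpha$. So $\langle\gamma,f\rangle=\alpha(f(\theta)+\mathbb Ef)$, and $e=\gamma/\alpha-S/(a+1)$ satisfies $\langle e,f\rangle=f(\theta)$. Expanding the third moment in cumulants gives

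$$
T_\gamma=\alpha\,\mathrm{Id}+N,\qquad N=e\otimes\gamma+\gamma\otimes e.
$$

If $\gamma$ were a multiple of $S$, then $N$ would be both scalar and of rank one. This is impossible because $\dim U\ge2$. Hence $N$ has range $\operatorname{span}(\gamma,S)$, with one positive and one negative eigenvalue.

Let $P$ project onto the invariant subspace. It commutes with $N$, so $PS\in\operatorname{span}(\gamma,S)$. By (4), $P=x\,\mathrm{Id}+yN$ for some scalars $x$ and $y\ne0$. If $\dim U\ge3$, then $N$ has three distinct eigenvalues while $P$ has two. So $\dim U=2$.

If the forest consisted of two isolated nodes, then $a=\alpha$. The form $S-\gamma$ would have mean zero and variance $a-2\alpha+\alpha=0$, giving $\gamma=S$, which was excluded. ∎

For each tree $j$ of a forest, the forms vanishing on the topics of all other trees make up an invariant subspace $U_j$. By Lemma A.2, a forest has a factor if and only if it is a single tree. The lemma also shows that $U_j$ is a block unless tree $j$ is a pair. If $P_j$ projects onto $U_j$, the probability $w_j$ of tree $j$ and its conditional moments are given by

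$$
aw_j=\mathbb E[P_jS],\qquad w_j\,\mathbb E[f_1\cdots f_r\mid\text{tree }j]=\mathbb E[(P_jf_1)\cdots(P_jf_r)],\quad 1\le r\le3. \tag{6}
$$

For a pair with topics $\theta,\theta'$, the variable $\eta$ has the same first three moments as the uniform law on the two points

$$
z_\pm=\frac{\theta+\theta'}2\pm\frac{\theta-\theta'}{2\sqrt{2\alpha+1}}. \tag{7}
$$

Its subspace thus splits into two one-dimensional blocks. For these, (6) returns the weight $w_j/2$ and the atoms $z_\pm$.

**Proof of (a), global part.** Let forests $F,F'$ have the same $J$ and the same first three moments, and let $F$ have no twins. We show by induction on the number of nodes that their paths carry the same sets of topics with the same probabilities. The one-node case is trivial. As noted above, either both forests are single trees or neither is.

Suppose both are single trees. For two factors $\theta,\theta'$ with forms $\gamma,\gamma'$, the symmetry of the cumulants in (5) gives

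$$
\gamma'(\theta)=\gamma(\theta'),\qquad \gamma'(\theta)\,\theta=\gamma(\theta')\,\theta'.
$$

So either $\theta=\theta'$ or $\gamma'(\theta)=\gamma(\theta')=0$.

Let $\theta'$ be the root topic of $F'$, and call the nodes lying on all paths of $F$ its trunk. Suppose $\theta'$ is not a trunk topic. Then it lies in the span of the remaining topics, and $\gamma'$ vanishes on the trunk. Restricting (5) to forms that vanish on the trunk makes $\theta'$ a factor of the forest below the trunk. That forest has at least two trees, a contradiction.

We may therefore reorder the trunk of $F$ so that $\theta'$ is its root. Subtract the cumulants of this independent summand from both models and apply the induction hypothesis.

Suppose next that both forests have several trees. If $J\ne2$, the blocks correspond to the trees, and (6) and induction finish the argument. If $J=2$, the same applies to the blocks of dimension at least three. The one-dimensional blocks come two at a time from pairs. Since $F$ has no twins, its pairs have distinct probabilities, so only one matching of these blocks has equal weights within each pair. Then (7) determines the topics.

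**Proof of (a), first-order part.** We use the same induction. For a single tree, (5) holds along the line with $\theta$ the root topic and $\gamma$ its coordinate form. Differentiating the first two identities and taking $f=\gamma$ gives

$$
\dot\gamma(\theta)+\gamma(\dot\theta)=0,\qquad \dot\gamma(\theta)=\gamma(\dot\theta).
$$

So both terms vanish. Differentiating the third identity and taking $f'=\gamma$ gives

$$
2\alpha f(\dot\theta)=\kappa_3(\dot\gamma,f,\gamma)=2\alpha\dot\gamma(\theta)f(\theta)=0.
$$

Thus $\dot\theta=0$, and the moments of the forest below the root are stationary.

For several trees, put $s_j=P_jS$. Along the line, $\mathbb E[s_js_lf]=0$ for $j\ne l$. Differentiate and take $f\in U_l$. Since $s_jf=0$ almost surely, we obtain

$$
0=\mathbb E[\dot s_js_lf]=(a+2)\langle\dot s_j,f\rangle.
$$

Hence $\dot s_j\in U_j$. As $\sum_j\dot s_j=0$, every $\dot s_j$ vanishes. By (4) and (6), the probabilities and moments of all the trees are stationary, and induction applies.

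**Proof of (b).** Condition on choosing one of the twins. Then $Z$ is the sum of two independent parts: the contribution of the shared nodes, and a forest of two equally likely pairs. The first three moments of that forest depend only on its four atoms (7).

Match these atoms differently and invert (7). This gives different topics with the same first three moments. The new topics lie in $\Delta^{V-1}$ whenever the original four are close enough to a common interior point.

**Proof of (c).** The matrices $A$ with $A^\top MA=M$ and $A\mathbf 1=\mathbf 1$ form a group isomorphic to $O(K-1)$, which has positive dimension. For $A$ near the identity, the rows of $A\Theta$ are valid topics with the same second moments. There are infinitely many such parameters and only finitely many relabelings. ∎

### A.4 Proof of Theorem 3

The Wronskian argument below is classical (Voorhoeve and van der Poorten, 1975; see also Gaillard and Jindal, 2023).

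**Lemma A.3.** *Let $F=\sum_{i=1}^NF_i$, where $F_i(t)=p_i(t)\prod_{k=1}^L(1-x_kt)^{-a_{ik}}$, the $x_k$ and $a_{ik}$ are real, and the $p_i$ are polynomials of degree at most $d$.*

1. *If $F\not\equiv0$, its order of vanishing at $0$ is at most $Nd+\binom N2(L-1)+N-1$.*
2. *If $F\equiv0$ and the $x_k$ are distinct and nonzero, then the terms whose exponent vectors lie in any one class modulo $\mathbb Z^L$ sum to zero.*

*Proof.* For part 1, express $F$ in a linearly independent subfamily of the $F_i$. As the bound increases with $N$, we may assume the whole family is independent. Its Wronskian is then not identically zero, by analyticity.

By induction on $r$, the derivative $F_i^{(r)}$ equals $\prod_k(1-x_kt)^{-a_{ik}-r}$ times a polynomial of degree at most $d+r(L-1)$. So the Wronskian is a function that is nonzero at $0$ times a polynomial of degree at most $Nd+\binom N2(L-1)$. A column operation replaces one $F_i$ by $F$, which shows that the Wronskian vanishes to order at least $\operatorname{ord}_0F-(N-1)$.

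For part 2, analytic continuation around $1/x_k$ multiplies $F_i$ by $\exp(-2\pi\sqrt{-1}\,a_{ik})$. The class sums lie in distinct joint eigenspaces of these operations, so each must vanish. ∎

The variable $Z$ of Section A.3 is defined for any topics. Its moment generating function is the following mixture of Dirichlet mean transforms (Cifarelli and Regazzini, 1990):

$$
\Phi_\omega(u)=\sum_i\pi_i\prod_{k\in\varphi_i}y_k^{-\alpha},\qquad y_k=1-u^\top\theta_k .
$$

The law $P_{n,\omega}$ determines its Taylor coefficients up to order $n$.

**Proof of (a).** Apply part 1 of the lemma to $\Phi_\omega(tu)-\Phi_{\omega'}(tu)$, with $N,L\le2K$ and $d=0$. The bound is at most $K(2K-1)^2+2K-1<4K^3$. So the difference vanishes identically for every $u$. All moments agree, and $G_\omega=G_{\omega'}$.

**Proof of (b), global part.** Let $\omega'\in\Omega_K$ have $P_{n,\omega'}=P_{n,\omega_0}$, so that $G_{\omega'}=G_{\omega_0}$.

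Suppose $\alpha$ is not an integer. Choose $u$ so that the distinct topics of the two models have distinct nonzero projections. A path of $\omega'$ has exponent vector congruent to that of a true path only if it contains all $J$ topics of that path. It then consists of exactly those topics. By part 2 of the lemma, each true path occurs in $\omega'$, with the same total probability.

Suppose instead that (G) holds. The $\mathcal A_i$ are distinct and of dimension $J-1$, and every $\mathcal A'_j$ has dimension at most $J-1$. Taking the absolutely continuous part on $\mathcal A_i$ gives

$$
\pi_iG_i=\sum_{j:\mathcal A_j'=\mathcal A_i}\pi_j'G_j'.
$$

Thus $\mathcal S_i$ is a union of polytopes $\mathcal S'_j$, and each of its vertices is a topic of $\omega'$. Since $\omega'$ has at most $K$ nodes, its topics are exactly the true ones. By (G), $\mathcal A_j'=\mathcal A_i$ then forces the two paths to carry the same topics.

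In both cases $\omega'$ carries each true topic exactly once and contains each true path. These paths cover all its leaves, so it has no others. Hence $\omega'$ is a relabeling of $\omega_0$.

**Proof of (b), first-order part.** The derivative of $\Phi_\omega$ along the line is

$$
\dot\Phi(u)=\sum_i\Big[\dot\pi_i+\alpha\pi_i\sum_{k\in\varphi_i}\frac{u^\top\dot\theta_k}{y_k}\Big]\prod_{k\in\varphi_i}y_k^{-\alpha}.
$$

Part 1 of the lemma, applied to $\dot\Phi(tu)$ with $N,L,d\le K$, shows that $\dot\Phi\equiv0$. If $\alpha$ is not an integer, part 2 shows that each bracket vanishes. Its value at $0$ and its poles give $\dot\pi_i=0$ and $\dot\theta_k=0$.

If $\alpha$ is an integer and (G) holds, multiply the rational function $\dot\Phi$ by $y_k^{\alpha+1}$ and restrict it to the hyperplane $y_k=0$. This gives

$$
(u^\top\dot\theta_k)\sum_{i:k\in\varphi_i}\pi_i\prod_{l\in\varphi_i\setminus\{k\}}\big[u^\top(\theta_k-\theta_l)\big]^{-\alpha}=0 .
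$$

The sum is not identically zero on the hyperplane. This is clear if it has one term. Otherwise, take the leaf $\ell$ of one path through $k$. By (G), $\theta_\ell$ is not collinear with $\theta_k$ and another topic of any other path through $k$. So only one term has a pole along $u^\top(\theta_k-\theta_\ell)=0$.

Hence $u^\top\dot\theta_k$ vanishes on a hyperplane that misses the origin, and $\dot\theta_k=0$. The poles at the leaves then give $\dot\pi=0$. ∎

## Appendix B. Proofs in Section 5

Put $\sigma=n^{-1/2}$. The smooth map $\omega\mapsto P_{n_0,\omega}$ has injective differential at $\omega_0$. So on a small neighborhood $\mathcal N$, which we take to be a product of open balls,

$$
h_n(\omega,\omega')\ge h_{n_0}(\omega,\omega')\gtrsim\|\omega-\omega'\|\qquad(n\ge n_0). \tag{8}
$$

We shrink $\mathcal N$ when needed. For every statistic $f$, the Cauchy–Schwarz inequality gives

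$$
|Pf-Qf|\le h(P,Q)\big(\|f\|_{L^2(P)}+\|f\|_{L^2(Q)}\big). \tag{9}
$$

A coordinate $\beta_k$ of $\mathrm{Dir}_J(\alpha)$, $J\ge2$, has density comparable to $t^{\alpha-1}$ on $(0,1/2]$. Hence, uniformly for $0<\tau\le2$ and $\alpha$ in a compact subset of $(0,\infty)$,

$$
\mathbb E(\tau+\beta_k)^{-2}\asymp\Lambda_\alpha(\tau)\asymp\int_\tau^3t^{\alpha-3}dt,\qquad 1\lesssim\Lambda_\alpha(\tau)\lesssim\tau^{-2}. \tag{10}
$$

### B.1 Proof of Theorem 4

Let $\omega''$ have the topics of $\omega'$ and the $(\pi,\alpha)$ of $\omega$. Data processing from the pair (path, $\beta$) gives $h_n(\omega',\omega'')\lesssim\varpi$. Together with (8), this yields $h_n(\omega,\omega')\asymp\varpi+h_n(\omega,\omega'')$. We may therefore assume $\varpi=0$.

Write $h=h_n(\omega,\omega')$ and $\nu=\nu(\omega,\omega')$. When a path $i$ is fixed, write $\tau=\delta_i+\sigma$ and $\Lambda=\Lambda_{\alpha_i}(\tau)$.

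**Step 1: the upper bound.** By joint convexity of $h^2$, it suffices to treat one path $i$. Project its topics $\theta_k'$ orthogonally onto $\mathcal A_i$. Given $\beta$, this moves $\eta$ by at most $\nu$. As word probabilities are bounded below, the document law moves by $O(\sqrt n\,\nu)$ in Hellinger distance.

Now interpolate linearly between the $\theta_k$ and the projected topics. This gives affine bijections $\Theta_t$, $0\le t\le1$, from the hyperplane $\{\sum_k\beta_k=1\}$ onto $\mathcal A_i$. We have $\partial_t\Theta_t=(D\Theta_t)u_t$ for an affine vector field $u_t$ on the hyperplane, and $\|u_t\|+|\operatorname{div}u_t|\lesssim\delta_i$ on the simplex.

Let $b$ be the Dirichlet density. Let $\chi(\beta)=\prod_k\chi_0(\beta_k/\tau)$, where $\chi_0$ increases smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$. By (10),

$$
\mathbb E(1-\chi)^2\lesssim\tau^2\Lambda,\qquad \mathbb E\big(1+\|\nabla\chi\|+\chi\|\nabla\log b\|\big)^2\lesssim\Lambda. \tag{11}
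$$

*Case $\delta_i\le\sigma$.* Let $L_x(\beta)$ be the probability of the document $x$ given $\eta=\Theta_t\beta$. The $t$-derivative of its marginal probability is $\int(u_t\cdot\nabla L_x)\,b$. Split $u_t=(1-\chi)u_t+\chi u_t$ and integrate the second part by parts. The score is then the conditional expectation, given $x$, of

$$
(1-\chi)\,u_t\cdot\nabla\log L_x-\frac{\operatorname{div}(\chi bu_t)}b .
$$

By (11), the Fisher information is $O(n\delta_i^2\tau^2\Lambda+\delta_i^2\Lambda)=O(\delta_i^2\Lambda)$. Integrating its square root over $t$ bounds the Hellinger distance by $O(\delta_i\sqrt\Lambda)$.

*Case $\delta_i>\sigma$.* By data processing, it suffices to compare the densities $p_t$ of $\Theta_t\beta$ on $\mathcal A_i$. Put $v_t=|\det D\Theta_t|^{-1/2}(\chi\sqrt b)\circ\Theta_t^{-1}$. By (11), $\|v_t-\sqrt{p_t}\|_2\lesssim\tau\sqrt\Lambda\lesssim\delta_i\sqrt\Lambda$, and

$$
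\|\partial_tv_t\|_2=\big\|u_t\cdot\nabla(\chi\sqrt b)+\tfrac12(\operatorname{div}u_t)\chi\sqrt b\big\|_2\lesssim\delta_i\sqrt\Lambda .
$$

So $\|\sqrt{p_1}-\sqrt{p_0}\|_2\lesssim\delta_i\sqrt\Lambda$. This proves the upper bound.

For the lower bounds we use the polynomial

$$
g(y)=\prod_{j\ne i}\operatorname{dist}(y,\mathcal A_j)^2 .
$$

Consider a face of $\mathcal S_i$ that is contained in no other $\mathcal A_j$. Let $\xi=\sum_l\tilde\beta_l\theta_l$ be the $\mathrm{Dir}(\alpha_i)$ combination of its vertices. Then $g(\xi)>0$ almost surely, so $\mathbb E[g(\xi)\tilde\beta\tilde\beta^\top]$ is positive definite. By continuity, uniformly on $\mathcal N$ and over affine functions $r$,

$$
\mathbb E[g(\xi)r(\xi)^2]\gtrsim\max_l r(\theta_l)^2, \tag{12}
$$

where $l$ ranges over the vertices of the face. By (G), this applies to $\mathcal S_i$ itself.

**Step 2: motion of the affine hulls.** We claim that

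$$
h\gtrsim\frac{\nu}{\nu+\sigma}. \tag{13}
$$

For $n<2I$ this follows from (8). Otherwise, let $(i,k)$ attain $\nu>0$. Take an affine function $\ell$ with unit gradient that vanishes on $\mathcal A_i$ and has $\ell(\theta_k')=\nu$. Take an affine function $r$ with bounded coefficients such that $r(\theta_l')=\ell(\theta_l')/\nu\in[-1,1]$ for $l\in\varphi_i$.

The polynomial $q=\ell rg$ has degree at most $2I$ and vanishes on the support of $G_\omega$. Under $\omega'$, it equals $\nu r^2g$ on path $i$ and is $O(\nu^2)$ on the other paths. By (12) and continuity, $G_{\omega'}q\gtrsim\nu$ when $\mathcal N$ is small.

Let $f$ be a $U$-statistic of the words, of order $2I$ and with bounded kernel, such that $\mathbb E[f\mid\eta]=q(\eta)$. Its conditional variance is $O(1/n)$, so its $L^2$ norm is $O(\nu+\sigma)$ under both laws. Now (9) gives (13).

**Step 3: choice of a facet.** Fix $i$ with $\delta_i>0$. It remains to prove $h\gtrsim\delta_i\sqrt\Lambda$. If $\tau$ is bounded below, this follows from (8) and (10). If $\nu\ge c_1\delta_i$ for a fixed $c_1>0$, then (13) gives $h\gtrsim\delta_i/\tau\gtrsim\delta_i\sqrt\Lambda$. So assume that $\tau$ and $\nu/\delta_i$ are below small constants.

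Let $\lambda_k$, $k\in\varphi_i$, be the barycentric coordinates of the orthogonal projection onto $\mathcal A_i$. For $l\in\varphi_i$,

$$
\theta_l'-\theta_l=\sum_{k\ne l}\lambda_k(\theta_l')(\theta_k-\theta_l)+O(\nu).
$$

Hence there are $k\ne l$ in $\varphi_i$ with $|\lambda_k(\theta_l')|\gtrsim\delta_i$.

The facet of $\mathcal S_i$ opposite $\theta_k$ lies in no other $\mathcal A_j$. If it did, (G) would give $\varphi_i\setminus\{k\}\subset\varphi_j$ and $\theta_k\notin\mathcal A_j$. There would then be an affine function with bounded gradient that vanishes on $\mathcal A_j$ and agrees with $\lambda_k$ on $\mathcal A_i$. As $\theta_l'$ is within $\nu$ of both hulls, we would get $|\lambda_k(\theta_l')|\lesssim\nu$, a contradiction. So (12) applies to this facet.

**Step 4: a statistic for the facet.** Define

$$
r=\frac1{\delta_i}\sum_{l'\in\varphi_i}\big[\lambda_k(\theta_{l'}')-\lambda_k(\theta_{l'})\big]\lambda_{l'},\qquad
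\phi(s)=(\tau^3+s_+^3)^{-1/3},\qquad f=g\,r\,\phi(\lambda_k).
$$

The affine function $r$ has bounded coefficients, and $|r(\theta_l)|\gtrsim1$. The function $\phi$ is $C^2$ and nonincreasing, and $1/\phi$ is 1-Lipschitz. We have

$$
\phi\le\frac1\tau,\qquad |\phi'|\le\frac\phi\tau,\qquad |\phi''|\lesssim\frac\phi{\tau^2},\qquad \phi(s')\le\Big(1+\frac{|s-s'|}\tau\Big)\phi(s),
$$

and $-\phi'(s)\gtrsim s^{-2}$ for $s\ge\tau$. We apply (9) to $f(\hat\eta)$, where $\hat\eta$ is the vector of word frequencies.

Couple $\eta$ and $\eta'$ by using the same path $j$ and the same $\beta$, and put $\eta_t=\eta+t(\eta'-\eta)$. Let $w=\phi(\beta_k)$ if $j=i$, and $w=1$ otherwise. By (10), $\mathbb Ew^2\lesssim\Lambda$. For $y\in[0,1]^V$, put $R=1+\|y-\eta_t\|/\tau$. We claim that

$$
|f(y)|+\tau^2\|\nabla^2f(y)\|\lesssim wR^2, \tag{14}
$$

$$
\nabla f(y)\cdot(\eta'-\eta)=\mathbf 1_{\{j=i\}}\,\delta_i\,g(\eta)r(\eta)^2\phi'(\lambda_k(y))+O(hwR^2). \tag{15}
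$$

Note first that $\|\eta'-\eta\|\lesssim h$ by (8). For $j=i$, we have $\|y-\eta\|\le\tau R$. Hence $\phi(\lambda_k(y))\lesssim wR$ and $(gr)(y)=(gr)(\eta)+O(\tau R)$. Also $\lambda_k(\eta')-\lambda_k(\eta)=\delta_ir(\eta)$. For $j\ne i$, we have $\operatorname{dist}(y,\mathcal A_j)\le\tau R$ because $\nu\le\tau$. Hence $g(y)\lesssim\tau^2R^2$ and $\|\nabla g(y)\|\lesssim\tau R$. In both cases, (14) and (15) follow from the product rule and the bounds on $\phi$.

Given $(j,\beta)$, let $nY_t$ be multinomial with $n-1$ trials and probabilities $\eta_t$. Differentiating the product likelihood gives

$$
\frac d{dt}\mathbb E_{\eta_t}f(\hat\eta)=n\sum_{v\in[V]}(\eta'_v-\eta_v)\,\mathbb Ef(Y_t+e_v/n),
$$

where $e_v$ is the $v$th standard basis vector. Expand $f$ around $Y_t$ with a second-order remainder. The constant term cancels because $\sum_v(\eta_v'-\eta_v)=0$.

Since $n\tau^2\ge1$, the conditional fourth moment of $R$ is bounded at $y=Y_t$ and at $y=\hat\eta$. Moreover, $R$ changes by at most one between $Y_t$ and $Y_t+e_v/n$. By (14), the remainder therefore contributes $O(hw)$. Using (15) and averaging,

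$$
\mathbb E_{\omega}f(\hat\eta)-\mathbb E_{\omega'}f(\hat\eta)=\pi_i\delta_i\int_0^1\mathbb E\big[g(\eta)r(\eta)^2|\phi'(\lambda_k(Y_t))|\,\big|\,j=i\big]dt+O(h\sqrt\Lambda). \tag{16}
$$

By (14) again, $f(\hat\eta)$ has $L^2$ norm $O(\sqrt\Lambda)$ under both laws. So (9) bounds the left side of (16) by $O(h\sqrt\Lambda)$.

**Step 5: the main term.** Condition on $j=i$. By Markov's inequality, there is $C_1\ge1$ such that $|\lambda_k(Y_t)-\beta_k|\le C_1\tau$ with probability at least $1/2$ given $\beta$. Thus, on the event $E=\{\beta_k\ge2C_1\tau\}$,

$$
\mathbb E\big[|\phi'(\lambda_k(Y_t))|\,\big|\,\beta\big]\gtrsim\beta_k^{-2}.
$$

Write $\eta=\beta_k\theta_k+(1-\beta_k)\xi$, where $\xi$ is the Dirichlet combination on the facet and is independent of $\beta_k$. Then $(gr^2)(\eta)\ge(gr^2)(\xi)-C\beta_k$. By (12), the expectation in (16) is at least

$$
c\,\mathbb E[\beta_k^{-2};E]-C\,\mathbb E[\beta_k^{-1};E]\ \ge\ c'\Lambda-C'\sqrt\Lambda .
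$$

Here we used the Cauchy–Schwarz inequality and $\mathbb E[\beta_k^{-2};E]\asymp\Lambda$, which holds once $2C_1\tau\le1/4$.

Consequently $\delta_i\Lambda\lesssim(h+\delta_i)\sqrt\Lambda\lesssim h\sqrt\Lambda$, that is, $h\gtrsim\psi_{n,\alpha_i}(\delta_i)$. Together with (13), this proves the lower bound. ∎

### B.2 Proof of Theorem 5

Let $H(\epsilon)=\{\omega\in\Omega_K:h_n(\omega,\omega_*)\le\epsilon\}$. By compactness and identifiability, $h_{n_0}(\cdot,\omega_0)$ is bounded away from zero on the elements of $\Omega_K$ that have no relabeling in $\mathcal N$. So if $\mathcal N_0$ and $c_*>0$ are small, every element of $H(c_*)$ has tree $\mathcal T_0$ and a relabeling in $\mathcal N$. This holds for all $n\ge n_0$ and $\omega_*\in\mathcal N_0$.

**Step 1: entropy and prior mass.** Put $\Gamma=1$ in part (a) and $\Gamma=n$ in part (c). We show that there are constants $C,D$ such that, for $0<\epsilon\le\epsilon'\le c_*$:

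- (E1) $H(\epsilon)$ is covered by $C\Gamma^D$ sets of $h_n$-diameter at most $\epsilon/6$.
- (E2) $\Pi(H(\epsilon'))\le C(\Gamma\epsilon'/\epsilon)^D\,\Pi(H(\epsilon))$.
- (E3) $\Omega_K$ is covered by $Cn^D$ sets of $h_n$-diameter at most $c_*/6$, and $\Pi(H(\epsilon))\ge C^{-1}(\epsilon/n)^D\,\Pi(\mathcal T_0)$.

On any fixed tree, $h_n^2\le\|P_{n,\omega}-P_{n,\omega'}\|_1\lesssim n\|\omega-\omega'\|$. On $\mathcal N$, (8) and data processing give

$$
\|\omega-\omega'\|\lesssim h_n(\omega,\omega')\lesssim\sqrt n\,\|\omega-\omega'\|. \tag{17}
$$

Comparison with Euclidean balls now gives (E3), and also (E1) and (E2) with $\Gamma=n$.

Assume (G). The function $\psi_{n,\alpha}(\delta)$ is strictly increasing in $\delta$ and decreasing in $\alpha$. For small $\epsilon$, let $r_i(\epsilon)$ solve $\psi_{n,\alpha_i^0}(r)=\epsilon$. By (10), with $\alpha=\alpha_i^0$,

$$
r_i(\epsilon)\asymp
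\begin{cases}
\epsilon^{2/\alpha}+\epsilon\,\sigma^{1-\alpha/2}, & \alpha<2,\\
\epsilon\,[\log(e+1/(\epsilon+\sigma))]^{-1/2}, & \alpha=2,\\
\epsilon, & \alpha>2.
\end{cases} \tag{18}
$$

In particular, $r_i(m^{-1/2})\asymp\epsilon_{m,n}(\alpha_i^0)$. Also $\epsilon^C\lesssim r_i(\epsilon)\lesssim\epsilon$ and $r_i(\epsilon')\lesssim(\epsilon'/\epsilon)^Cr_i(\epsilon)$.

Let $Q_i^*$ be the orthogonal projection onto the normal space of $\mathcal A_i$ at $\omega_*$. In the space of parameter increments $x$, define the symmetric convex body

$$
B(\epsilon)=\big\{x:\ \|x_\pi\|+\|x_\alpha\|\le\epsilon,\ \ \|Q_i^*x_k\|\le\sigma\epsilon\ \text{ and }\ \|x_k\|\le r_i(\epsilon)\ \text{ for all }i\text{ and }k\in\varphi_i\big\}.
$$

By Theorem 4, there is $C_0$ such that $H(\epsilon)$ contains $\omega_*+B(\epsilon/C_0)$ and is contained in the relabelings of $\omega_*+B(C_0\epsilon)$. By (18), $B(\epsilon')\subset C(\epsilon'/\epsilon)^CB(\epsilon)$. Comparing volumes and using (P1) gives (E2) with $\Gamma=1$.

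For any fixed $c\in(0,1)$, the same inclusion covers $B(C_0\epsilon)$ by a bounded number of translates of $\frac12B(c\epsilon)$. To bound the diameter of the pieces, let $\omega,\omega'\in\omega_*+B(C_0\epsilon)$ with $\omega'-\omega\in B(c\epsilon)$.

The edge vectors of $\mathcal S_i$ at $\omega$ are within $2C_0\sigma\epsilon$ of the kernel of $Q_i^*$. So the normal projection at $\omega$ differs from $Q_i^*$ by $O(\sigma)$, and $\sqrt n\,\nu(\omega,\omega')\lesssim c\epsilon$. Next, (10) gives $\Lambda_{\alpha}(\tau)\lesssim\tau^{-|\alpha-\alpha'|}\Lambda_{\alpha'}(\tau)$, and hence

$$
\psi_{n,\alpha_i}(\delta_i)\le\psi_{n,\alpha_i}(r_i(c\epsilon))\lesssim c\epsilon\;r_i(c\epsilon)^{-C_0\epsilon}.
$$

The implied constants do not depend on $c$. The last factor tends to one as $\epsilon\to0$, uniformly in $n$. Choosing first $c$ and then $c_*$ small, Theorem 4 gives $h_n(\omega,\omega')\le\epsilon/6$. This proves (E1) with $\Gamma=1$.

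**Step 2: contraction in Hellinger distance.** We use the following standard fact (Ghosal and van der Vaart, 2017, Appendix D). For any laws $P_*,P_1$, there is a test of $P_*$ against $\{P:h(P,P_1)<h(P_*,P_1)/2\}$, based on $m$ observations, with both error probabilities at most $e^{-cmh^2(P_*,P_1)}$. The constant $c>0$ is universal.

Let $M\to\infty$ slowly, and put $\epsilon_j=2^jM\sqrt{(1+\log\Gamma)/m}$. Apply this fact to the covers (E1) of the shells $H(2\epsilon_j)\setminus H(\epsilon_j)$ with $2\epsilon_j\le c_*$, and to the cover (E3) of $\Omega_K\setminus H(c_*/2)$. The maximum $\Psi$ of all these tests satisfies

$$
\mathbb E_{\omega_*}\Psi\le\sum_{j\ge0}C\Gamma^De^{-cm\epsilon_j^2}+Cn^De^{-c'm}\to0 .
$$

Following Le Cam (1973), we avoid Kullback–Leibler neighborhoods. Fix $\zeta\in(0,1)$ and let $H_0=H(\zeta/\sqrt m)$. The mixture

$$
\bar P=\frac1{\Pi(H_0)}\int_{H_0}P_{n,\omega}^{\otimes m}\,\Pi(d\omega)
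$$

is within $\zeta$ of $P_{n,\omega_*}^{\otimes m}$ in total variation. It is also at most $1/\Pi(H_0)$ times the prior predictive law. So, with $A$ the complement of $H(\epsilon_0)$ in the whole parameter space,

$$
\mathbb E_{\omega_*}\Pi(A\mid\text{data})\le\mathbb E_{\omega_*}\Psi+\zeta+\frac1{\Pi(H_0)}\int_A\mathbb E_\omega(1-\Psi)\,\Pi(d\omega).
$$

By (E2) and (E3), the last term is at most

$$
\sum_{j\ge0}C\Big(\frac{2\Gamma\sqrt m\,\epsilon_j}{\zeta}\Big)^De^{-cm\epsilon_j^2}
+C\Big(\frac{n\sqrt m}{\zeta}\Big)^D\,\frac{e^{-c'm}+\Pi(|\mathcal T|>K)}{\Pi(\mathcal T_0)} .
$$

The sum tends to zero as $M\to\infty$, uniformly in $\Gamma\ge1$. The second term tends to zero if $\Pi(\mathcal T_0)=1$. In the other case of (P2), note that there are at most $4^k$ rooted trees with $k$ nodes. Thus $\Pi(\mathcal T_0)\ge e^{-Kb_m}$ eventually, and $\Pi(|\mathcal T|>K)/\Pi(\mathcal T_0)\lesssim e^{-b_m}$. The second term again tends to zero.

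As $\zeta$ is arbitrary, the posterior concentrates on $H(\epsilon_0)$, uniformly over $\mathcal N_0$.

**Step 3: parts (a) and (c).** Part (c) follows from (8). In part (a), the posterior concentrates on the relabelings of $\omega_*+B(C_0M/\sqrt m)$. On this set,

$$
\varpi\lesssim Mm^{-1/2},\qquad \nu\lesssim M(mn)^{-1/2},\qquad \delta_i\lesssim M^C\epsilon_{m,n}(\alpha_i^0).
$$

The last bound applies to every path through a given node, and $d_{\mathcal{UH}}\le\max_i\delta_i$. If $k$ is pinned, then $\sum_{i:k\in\varphi_i}Q_i^*$ is positive definite at $\omega_0$, and so uniformly on $\mathcal N_0$. In that case $\|\theta_k-\theta_k^*\|\lesssim\nu$. Taking $M$ to grow slowly enough relative to $M_m$ proves (a).

**Step 4: part (b).** If $h_n(\omega_0,\omega_1)\le1/(2\sqrt m)$, the two corpus laws are within $1/2$ in total variation. Under one of them, any estimator then errs by at least half the separation with probability at least $1/4$. We construct $\omega_1\in\mathcal N_0$ by moving one topic. Let $c>0$ be small.

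If $k$ is pinned, move $\theta_k$ by $c(mn)^{-1/2}$ and use (17).

If $k$ is not pinned, let $i$ be a path through $k$ with the smallest $\alpha_i^0$. Move $\theta_k$ by $r_i(c/\sqrt m)$ within $\bigcap_{j:k\in\varphi_j}\mathcal A_j$. Then $\nu=\varpi=0$, and Theorem 4 gives $h_n\lesssim c/\sqrt m$. By (18), the separation is of order $\epsilon^{(k)}_{m,n}$.

For $d_{\mathcal{UH}}$, let $i$ be a path with the largest $\alpha_i^0$. Move its leaf topic directly away from the root topic by $t=r_i(c/\sqrt m)$. Again $h_n\lesssim c/\sqrt m$. The leaf's barycentric coordinate at the new point exceeds one by an amount of order $t$, so the new point is at distance $\gtrsim t$ from $\mathcal S_i$. By (G), it stays a fixed distance from all other polytopes. Hence $d_{\mathcal{UH}}(\omega_0,\omega_1)\gtrsim\epsilon_{m,n}(\max_i\alpha_i^0)$. ∎
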